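\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\A{{\mathcal A}}
\def\C{{\mathcal C}}
\def\G{{\mathcal G}}
\def\V{{\mathcal V}}
\def\Sy{{\mathcal S}}
\def\An{{\mathcal T}}
\def\e{\epsilon}
\def\ip#1#2{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Eignets with centers confined to a part of the manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be the kernel of $\exp(-Q(\sqrt{-\Delta}))$ on a closed, connected, smooth Riemannian manifold $\XX$. We determine how well a function can be approximated on all of $\XX$ by eignets $\sum a_jG(\circ,y_j)$ whose centers have minimal separation $q$ and lie in a prescribed open set $\Omega$. For kernels such as the heat and Poisson kernels, the restriction costs nothing in the order of approximation, however small $\Omega$ is. When $Q$ grows slightly slower than linearly, the eignets behave at distance $r$ from $\Omega$ like diffusion polynomials of degree $L$, where $(2/\pi)\int_L^{1/q}Q(t)t^{-2}dt=r$. The constant $2/\pi$ is exact on every manifold. If $Q(t)=\kappa t/\log(e+t)$, we prove for every \emph{individual function} $f$ that the supremum of the exponents $\gamma$ for which the $L^p$ error is $O(q^\gamma)$ equals $\inf_x s_p(f,x)\exp(-\pi\rho(x,\Omega)/(2\kappa))$. Here $s_p(f,x)$ is the local smoothness of $f$ and $\rho$ is the geodesic distance.
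\end{abstract}

\section{Introduction}
Kernel networks are a standard means of approximating a function on a manifold, and their centers are usually taken from the available data. Such data often cover only a part of the manifold. One may then ask what the network is able to represent in the region where it has no centers.

Mhaskar \cite{eignet} introduced the name \emph{eignet} for a network $\sum a_jG(\circ,y_j)$ with a kernel of the form $G(x,y)=\sum b(\ell_k)\phi_k(x)\phi_k(y)$, the model case being that of the eigenfunctions $\phi_k$ and eigenvalues $\ell_k$ of $\sqrt{-\Delta}$. He measured the cost of an eignet by the minimal separation $q$ of its centers. For masks $b$ decaying like a power, he proved that, in a certain range of smoothness, eignets approximate each function at the same rate as the \emph{diffusion polynomials} $\sum_{\ell_k\le 1/q}a_k\phi_k$ do. Exponentially decaying masks were left for later work. Direct theorems for rapidly decaying masks are in \cite{massive}. Further direct and converse theorems can be found in \cite{mnpw} and in the recent papers \cite{hrw,wenzel}. In all these direct theorems, the centers become dense in the region where the error is measured.

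The minimal separation, however, does not take into account where the centers are. This suggests the question studied here. \emph{If the centers must lie in a fixed open set $\Omega$, while the error is measured on the whole manifold, what takes the place of the equivalence theorem?}

We write $b=e^{-Q}$. If $\int^\infty Q(t)t^{-2}dt$ converges, as it does for the masks in \cite{eignet}, then even density fails unless $\Omega$ is dense. At the other extreme, we show that for the heat and Poisson kernels the equivalence theorem holds, for all orders of smoothness, with the centers in an arbitrarily small ball. Our main results concern the masks in between. For these, the degree $1/q$ has to be replaced at distance $r$ from $\Omega$ by the number $L$ defined by
\begin{equation}\label{law}
\frac2\pi\int_L^{1/q}\frac{Q(t)}{t^2}\,dt=r .
\end{equation}
Neither the dimension, nor the curvature, nor the shape of $\Omega$ appears in this law. For $Q(t)=\kappa t/\log(e+t)$, it gives $L=q^{-\exp(-\pi r/(2\kappa))+o(1)}$. In this case we compute the exponent of convergence of every function from the strength of its singularities and their distance from $\Omega$.

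Several earlier results are related to ours. It is classical that the translates of a Gaussian by the points of an interval span a dense subspace of $L^2(\RR)$; see \cite{zalik} for much finer statements. By duality, our problem concerns quasianalytic functions with many zeros. In one variable, their zeros are controlled by integrals like \eqref{law}, as shown by Bang \cite{bang} and Hirschman \cite{hirschman}, and the constant $2/\pi$ goes back to Hirschman; see the account by Nazarov, Sodin, and Volberg \cite{nsv}. In several variables, propagation of smallness from sets of positive measure was proved by Jaye and Mitkovski \cite{jm} in Euclidean spaces, and by Bhowmik and Pradhan \cite{bp} on quasianalytic manifolds. Here the manifold is merely smooth, the smallness starts from a finite set, and its exact speed is needed. We are not aware of earlier results that give this speed on a manifold, or of matching direct and converse theorems for confined centers.

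Our proofs use the harmonic extension of sums of eigenfunctions, an idea from the spectral inequality of Lebeau, Robbiano, and Jerison \cite{lr,jl}. We apply it in a sequence of thin cylinders whose width depends on the frequency. As a by-product, we obtain a version of the spectral inequality in which the observation set is finite and has the optimal order of cardinality.

Section~\ref{setup} fixes the notation, and Section~\ref{main} states the theorems. Section~\ref{dual} translates the problem into one about measures. The estimates on which everything rests are collected in Section~\ref{tech}, and the theorems are deduced from them in Section~\ref{proofs}.

\section{The set up}\label{setup}
\subsection{The manifold}
Let $\XX$ be a compact, connected, $C^\infty$ Riemannian manifold of dimension $\alpha\ge1$, without boundary. We write $\rho$ for the geodesic distance, $B(x,r)$ for a closed ball, and $\mu$ for the volume measure, normalized to have mass $1$. The norm of $L^p(\mu;Y)$ is $\|\cdot\|_{Y,p}$, and $Y$ is dropped if $Y=\XX$. We put $X^p=L^p$ for $1\le p<\infty$, $X^\infty=C(\XX)$, and $\ip{f_1}{f_2}=\int f_1f_2\,d\mu$. Functions and measures on $\XX$ are real valued.

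Among the systems admitted in \cite{eignet}, we consider only an orthonormal basis $\{\phi_j\}$ of eigenfunctions of the Laplace--Beltrami operator:
$$
-\Delta\phi_j=\ell_j^2\phi_j,\qquad 0=\ell_0<\ell_1\le\ell_2\le\cdots,\qquad\phi_0\equiv1 .
$$
Let $\Pi_L$ be the span of $\{\phi_j:\ell_j\le L\}$, and $\dist(p;f,W)=\inf_{P\in W}\|f-P\|_p$. It is well known that
\begin{equation}\label{weyl}
\sum_{\ell_j\le L}\phi_j^2(x)\le cL^\alpha,\qquad x\in\XX,\ L\ge1 .
\end{equation}
The letters $c,c_1,\dots$ stand for positive constants, which may change from one occurrence to the next. They may depend on the manifold, the mask, the set $\Omega$, and other fixed parameters, but never on $q$ or on the centers. The same applies to the threshold implied in the phrase ``for small $q$''.

We fix an even $h\in C^\infty(\RR)$ with $h=1$ on $[0,1/2]$ and $h=0$ on $[1,\infty)$, and put
$$
\sigma_L(f)=\sum_jh(\ell_j/L)\ip f{\phi_j}\phi_j,\qquad f_n=\sigma_{2^n}(f)-\sigma_{2^{n-1}}(f).
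$$
The \emph{local smoothness} $s_p(f,x)\in[0,\infty]$ of $f\in X^p$ at $x$ is the supremum of the numbers $s\ge0$ such that $\|f_n\|_{B,p}=O(2^{-ns})$ for some ball $B$ centered at $x$. This is the Littlewood--Paley form of the usual local Besov exponent (H\"older exponent, if $p=\infty$).

\subsection{Data sets}
We fix a nonempty open set $\Omega\subseteq\XX$, and let
$$
\delta(\Omega)=\max_{x\in\XX}\rho(x,\Omega).
$$
A finite set $\C\subset\Omega$ is \emph{$q$--separated} if its distinct points are at distance at least $q$ from each other. It is a \emph{$q$--net} if, in addition, $\rho(x,\C)\le2q$ for all $x\in\Omega$. Every maximal $q$--separated subset of $\Omega$ is a $q$--net.

\subsection{Eignets}
Let $Q:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and unbounded. We put
$$
b(t)=e^{-Q(t)},\qquad \tau(t)=\frac{Q(t)}t,\qquad G(x,y)=\sum_{j}b(\ell_j)\phi_j(x)\phi_j(y).
$$
The span of $\{G(\circ,y):y\in\C\}$ is denoted by $\G(\C)$. The union of the spaces $\G(\C)$ over all $q$--separated sets $\C\subset\Omega$ is denoted by $\V_q$. Our direct theorems hold for $\G(\C)$ with any $q$--net $\C$. Our converse theorems hold for $\V_q$, so that the centers may depend on the target function and need not be nested.

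\begin{definition}
The mask $b$ is called \emph{fast} if $\tau(t)$ is nondecreasing for large $t$. It is called \emph{borderline} if $\tau(t)$ is nonincreasing for large $t$, and
$$
\lim_{t\to\infty}\tau(t)=0,\qquad\lim_{t\to\infty}\frac{\tau(2t)}{\tau(t)}=1,\qquad\int_1^\infty\frac{Q(t)}{t^2}\,dt=\infty .
$$
\end{definition}
The masks $e^{-\kappa t^2}$ and $e^{-\kappa t}$ of the heat and Poisson kernels are fast. For both classes, $Q(2t)\ge(3/2)Q(t)$ for large $t$. Hence,
\begin{equation}\label{growth}
Q(t')\ge c(t'/t)^{1/2}Q(t),\qquad t'\ge t\ge c_1 .
\end{equation}
In particular, every power of $t$ is $e^{o(Q(t))}$. For a borderline mask, monotonicity shows that $\tau(vt)/\tau(t)\to1$ uniformly for $v$ in compact subsets of $(0,\infty)$.

Let $b$ be borderline and $r\ge0$. For small $q$, we denote by $L_r=L_r(q)$ the solution $L$ of \eqref{law}. Thus $L_0=1/q$, and $L_r\to\infty$ as $q\to0$. If $0\le r<r'$, then $\pi(r'-r)/2\le\tau(L_{r'})\log(L_r/L_{r'})$. So \eqref{growth} gives $Q(L_r)/L_{r'}\ge c\tau(L_{r'})\exp(c_1/\tau(L_{r'}))$. Therefore,
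\begin{equation}\label{scales}
\frac{L_r}{L_{r'}}\to\infty,\qquad\frac{Q(L_r)}{L_{r'}}\to\infty\qquad\text{as }q\to0,\quad 0\le r<r' .
\end{equation}

\section{Main results}\label{main}
Throughout, $1\le p\le\infty$. We begin with the masks for which the confinement of the centers does no harm.

\begin{theorem}\label{fasttheo}
Let $b$ be a fast mask. For small $q$, every $q$--net $\C$, and every $f\in X^p$,
\begin{align}
\dist(p;f,\G(\C))&\le\dist(p;f,\Pi_{c_1/q})+e^{-c/q}\|f\|_p,\label{fastdirect}\\
\dist(p;f,\V_q)&\ge\dist(p;f,\Pi_{c_2/q})-e^{-c/q}\|f\|_p.\label{fastconverse}
\end{align}
\end{theorem}
Thus, for every $\gamma>0$ and every $\Omega$, the error is $O(q^\gamma)$ if and only if $\dist(p;f,\Pi_L)=O(L^{-\gamma})$. The latter condition describes the class $H^p_\gamma$ of \cite{mm,eignet}.

For borderline masks, the size $\delta(\Omega)$ of the largest hole decides which diffusion polynomials can be reproduced.

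\begin{theorem}\label{bordertheo}
Let $b$ be a borderline mask.\\
{\rm (a)} If $r>\delta(\Omega)$, then for small $q$, every $q$--net $\C$, and every $f\in X^p$,
$$
\dist(p;f,\G(\C))\le\dist(p;f,\Pi_{L_r})+2e^{-L_r}\|f\|_p .
$$
{\rm (b)} If $0<r<\delta(\Omega)$, then for small $q$ there exists $P\in\Pi_{L_r}$ with $\|P\|_p=1$ and $\dist(p;P,\V_q)\ge c$.
\end{theorem}
Here are three examples, with $Q$ specified for large $t$ and $\theta(r)=\exp(-\pi r/(2\kappa))$:
$$
\begin{array}{ll}
Q(t)=\kappa t/(\log t)^{a},\ 0<a<1:&L_r=q^{-1}\exp\{-(\frac{\pi r}{2\kappa}+o(1))(\log\frac1q)^a\},\\[1ex]
Q(t)=\kappa t/\log t:&L_r=q^{-\theta(r)},\\[1ex]
Q(t)=\kappa t/(\log t\,\log\log t):&L_r=\exp\{(\log\frac1q)^{\theta(r)}\}.
\end{array}
$$
The second example is the one in which the geometry changes the exponent of convergence. For such masks, the next theorem gives this exponent for each function.

\begin{theorem}\label{indtheo}
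Let $b$ be a borderline mask with $\tau(t)\log t\to\kappa\in(0,\infty)$. Suppose that, for large $t$, $Q$ is infinitely differentiable and $|Q^{(k)}(t)|\le c(k)t^{-k}Q(t)$, $k=1,2,\dots$. For $f\in X^p$, let
$$
\gamma^*(f)=\inf_{x\in\XX}\ s_p(f,x)\exp\left(-\frac{\pi\rho(x,\Omega)}{2\kappa}\right).
$$
{\rm (a)} If $0<\gamma<\gamma^*(f)$, then $\dist(p;f,\G(\C))=O(q^\gamma)$ as $q\to0$, uniformly over the $q$--nets $\C$.\\
{\rm (b)} If $\gamma>0$ and $\dist(p;f,\V_q)=O(q^\gamma)$ as $q\to0$, then $\gamma\le\gamma^*(f)$.
\end{theorem}
So a mild singularity far from the centers can slow down the convergence more than a strong one among them. We make no assertion about the endpoint $\gamma=\gamma^*(f)$, or about $r=\delta(\Omega)$ in Theorem~\ref{bordertheo}. Also, our direct theorems are proved by duality, and do not come with explicit coefficients as those in \cite{eignet} do.

The divergence of the integral in the definition of a borderline mask cannot be dispensed with. Suppose that it converges, and that $\rho(x^*,\Omega)>0$. By the theorem of Ingham and Levinson \cite{ingham,levinson}, there is an even entire function $F$ of exponential type less than $\rho(x^*,\Omega)$, with $F(0)=1$ and $|F(t)|\le c(1+t)^{-\alpha-1}b(t)$ for $t\ge0$. The continuous function $\sum_j F(\ell_j)b(\ell_j)^{-1}\phi_j(x^*)\phi_j$ has a nonzero mean. By the finite speed of propagation (Section~\ref{kernels}), it is orthogonal to every eignet with centers in $\Omega$. Hence not even the constant $1$ can be approximated.

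Finally, we record the discrete spectral inequality mentioned in the introduction.

\begin{theorem}\label{spectheo}
For small $q$, every $q$--net $\C$, and $1\le L\le c/q$,
$$
\|P\|_\infty\le e^{c_1L}\max_{y\in\C}|P(y)|,\qquad P\in\Pi_L .
$$
\end{theorem}
For $L=c/q$, the number of points in $\C$ is at most a constant multiple of $\dim\Pi_L$.

\section{A dual formulation}\label{dual}
It is convenient to treat coefficient vectors, functions, and linear functionals alike as signed measures. We write $\|\nu\|$ for the total variation of $\nu$, and identify $f\in L^1$ with $f\,d\mu$. With $A=\sqrt{-\Delta}$, let
$$
H(A)\nu=\sum_jH(\ell_j)\left(\int\phi_j\,d\nu\right)\phi_j .
$$
When $H$ is the indicator function of $[0,t]$, we denote this operator by $S_t$. Summing \eqref{weyl} over dyadic blocks gives
\begin{equation}\label{crude}
\|H(A)\nu\|_\infty\le c\|\nu\|\sup_{t\ge0}(1+t)^{\alpha+1}|H(t)| ,
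\end{equation}
and the series converges uniformly if the right hand side is finite. From now on $b$ is fast or borderline. Then \eqref{crude} and \eqref{growth} imply, for large $t$,
\begin{align}
\|b(A)\nu-S_tb(A)\nu\|_\infty&\le e^{-0.9Q(t)}\|\nu\|,\label{tail}\\
\|b(A)^{-1}P\|_\infty&\le e^{1.1Q(t)}\|P\|_1,\qquad P\in\Pi_t.\label{inverse}
\end{align}

The elements of $\G(\C)$ are the functions $b(A)\nu$ with $\nu$ supported on $\C$. A measure $\lambda$ annihilates $\G(\C)$ if and only if $b(A)\lambda$ vanishes on $\C$. Let $\A(\C)$ be the set of all such measures with $\|\lambda\|\le1$. By \eqref{inverse}, for large $L$,
\begin{equation}\label{pairing}
\left|\int P\,d\lambda\right|=|\ip{b(A)^{-1}P}{b(A)\lambda}|\le e^{1.1Q(L)}\|b(A)\lambda\|_\infty\|P\|_1,\qquad P\in\Pi_L .
\end{equation}
By the Hahn--Banach theorem, the supremum of the left hand side over $\A(\C)$ is $\dist(\infty;P,\G(\C))$. A best approximation $P\in\Pi_L$ to $f$ in $L^p$ satisfies $\|P\|_1\le2\|f\|_p$. Consequently,
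\begin{equation}\label{duality}
\dist(p;f,\G(\C))\le\dist(p;f,\Pi_L)+2e^{1.1Q(L)}\|f\|_p\sup_{\lambda\in\A(\C)}\|b(A)\lambda\|_\infty .
\end{equation}
The direct theorems therefore depend on how small the zeros on $\C$ force $b(A)\lambda$ to be away from $\Omega$.

\section{Technical preparation}\label{tech}
Section~\ref{kernels} contains the estimates for the converse theorems, together with a localization lemma used in both directions. In Section~\ref{polys} we pass from smallness on a net to smallness on a ball in $\Omega$. In Section~\ref{harmonic} we carry this smallness across the manifold.

\subsection{Kernels}\label{kernels}
We use two known facts. The first is the localization estimate of \cite{mm}, as stated in \cite[Theorem~5.1]{eignet}. If $H\in C^\infty(\RR)$ is even and supported on $[-1,1]$, and $k>\alpha$ is an integer, then for $L\ge1$,
\begin{equation}\label{loc}
\left|\sum_jH(\ell_j/L)\phi_j(x)\phi_j(y)\right|\le\frac{c(k)L^\alpha}{\max(1,(L\rho(x,y))^k)}\max_{0\le i\le k}\ \sup_\RR|H^{(i)}| .
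\end{equation}
In particular, the operators $H(A/L)$ are bounded on $X^p$, uniformly in $L$.

The second is the finite speed of propagation for $\cos(sA)$ \cite{cgt}. Suppose that $H(t)=\int_{-r}^rH_1(s)\cos(st)\,ds$ with $H_1$ integrable. Then for $f\in L^2$, the restriction of $H(A)f$ to $B(x,r_1)$ depends only on the restriction of $f$ to $B(x,r_1+r)$. If also $H(t)=O(t^{-\alpha-1})$, then $H(A)$ has a continuous kernel, which vanishes for $\rho(x,y)\ge r$.

\begin{lemma}\label{coefflemma}
There is a constant $c_*\ge1$ such that the following holds for small $q$, with $N=c_*/q$. If $\nu$ is supported on a $q$--separated set and $\Psi=b(A)\nu$, then
\begin{equation}\label{coeff}
\|\nu\|\le e^{0.1Q(N)}\|\Psi\|_1,\qquad\|\Psi-S_N\Psi\|_\infty\le e^{-0.8Q(N)}\|\Psi\|_1 .
\end{equation}
\end{lemma}
\begin{Proof}
Choose $\psi:\XX\to[-1,1]$ with Lipschitz constant at most $2/q$, equal to the sign of $\nu(\{y\})$ at each atom $y$. Since $\sigma_t$ preserves constants, \eqref{loc} with $k=\alpha+2$ gives $\|\psi-\sigma_t(\psi)\|_\infty\le c/(qt)$. This is at most $1/2$ for $t=c_1/q$. By \eqref{inverse},
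$$
\|\nu\|\le2\int\sigma_t(\psi)\,d\nu=2\ip{b(A)^{-1}\sigma_t(\psi)}\Psi\le3e^{1.1Q(t)}\|\Psi\|_1 .
$$
By \eqref{growth}, this yields the first estimate if $c_*$ is large enough. The second then follows from \eqref{tail}.
\end{Proof}

The next proposition constructs a filter which nearly annihilates all eignets away from $\Omega$. It is assembled from the classical Chebyshev type functions $\cos(s\sqrt{t^2-a^2})$.

\begin{prop}\label{filterprop}
Let $b$ be borderline, $0<r<r'$, and $M=L_r(q)$. There exist $K\ge16$ and $\eta>0$ such that, for small $q$, there is a function $E:[0,\infty)\to\RR$ with the following properties.\\
{\rm (a)} $E(0)\ge1$, $|E(t)|\le e^{Q(t)}$ for $t\ge0$, and $|E(t)|\le e^{-\eta Q(t)}$ for $t\ge KM$.\\
{\rm (b)} On $[0,8M]$ we have $E>0$, the function $\log E-Q$ is smooth, and $|(\log E-Q)^{(k)}|\le c(k)Q(M)M^{-k}$, $k=0,1,\dots$.\\
{\rm (c)} If $\Psi\in\V_q$ and $\rho(x,\Omega)\ge r'$, then $|E(A)\Psi(x)|\le e^{-2M}\|\Psi\|_1$.
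\end{prop}
\begin{Proof}
Choose $\eta>0$ with $(1+3\eta)r<r'$, and let $\psi(v)=v-\sqrt{(v^2-1)_+}$. We have
$$
\int_0^\infty\psi(v)\frac{dv}v=1+\int_1^\infty\left(1-\sqrt{1-v^{-2}}\right)dv=\frac\pi2 .
$$
So we can fix a large $K$, and then a small $\e>0$, such that for every $v_0>0$,
\begin{equation}\label{riemann}
\e\sum_{v\in v_0e^{\e\mathbb Z}\cap[16/K,K]}\psi(v)\ge\frac\pi2\cdot\frac{1+2\eta}{1+3\eta}.
\end{equation}
Let $N=c_*/q$. By \eqref{scales}, $N/M\to\infty$. Let $a_j=16Me^{j\e}$, where $j$ runs through the nonnegative integers for which $a_j\le KN$. We define
$$
s_j=\frac2\pi(1+3\eta)\e\,\tau(a_j),\qquad
F(t)=\left(\frac{\sin(t/N)}{t/N}\right)^{\alpha+1}\prod_j\frac{\cos\bigl(s_j\sqrt{t^2-a_j^2}\bigr)}{\cosh(s_ja_j)} .
$$
The function $F$ is even and entire, and $F(0)=1$. Since $\tau$ decreases to $0$, its exponential type is at most
$$
\frac{\alpha+1}N+\sum_js_j\le\frac2\pi(1+3\eta)\int_M^{KN}\tau(t)\frac{dt}t+o(1)=(1+3\eta)r+o(1)<r' .
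$$

For $t>0$, the modulus of the $j$th factor in the product is at most
$$
F_j^*(t)=\frac{\cosh\bigl(s_j\sqrt{(a_j^2-t^2)_+}\bigr)}{\cosh(s_ja_j)}\le\min\bigl\{1,\,2\exp(-s_jt\,\psi(a_j/t))\bigr\},
$$
and $F_j^*$ is nonincreasing. Let $KM\le t\le N$. With $v_0=16M/t$, each point $v$ in \eqref{riemann} is one of the numbers $a_j/t$. There are at most $c$ such indices $j$, and for them $\tau(a_j)=(1+o(1))\tau(t)$, uniformly in $t$. Thus \eqref{riemann} shows that for small $q$,
$$
\prod_jF_j^*(t)\le e^{-(1+\eta)Q(t)},\qquad KM\le t\le N .
$$
Define $E=F/b$ on $[0,N]$ and $E=0$ on $(N,\infty)$. Then (a) holds.

The monotonicity of the $F_j^*$ also gives $|F(t)|\le e^{-Q(N)}(N/t)^{\alpha+1}$ for $t\ge N$. Let $\Psi=b(A)\nu\in\V_q$ and $\rho(x,\Omega)\ge r'$. By the Paley--Wiener theorem and the finite speed of propagation, $F(A)\nu(x)=0$. Since $E(A)\Psi=S_NF(A)\nu$, the estimates \eqref{crude} and \eqref{coeff} give
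$$
|E(A)\Psi(x)|=|(F(A)\nu-S_NF(A)\nu)(x)|\le cN^{\alpha+1}e^{-0.9Q(N)}\|\Psi\|_1 .
$$
As $Q(N)/M\to\infty$ by \eqref{scales}, this proves (c).

For (b), let $z$ be complex, $|z|\le12M$, and $\zeta=\sqrt{a_j^2-z^2}$. Then $\operatorname{Re}\zeta\ge a_j/2$ and $|\zeta-a_j|\le|z|^2/a_j$. For small $q$ we have $s_ja_j\ge2$. In the half plane $\operatorname{Re}w\ge1$, the function $\log\cosh w$ is analytic, with derivative bounded by $2$. So the $j$th factor, which equals $\cosh(s_j\zeta)/\cosh(s_ja_j)$, has an analytic logarithm bounded by $2s_j|z|^2/a_j\le cQ(M)e^{-j\e}$. The factor in front of the product has a bounded logarithm, because $M/N\to0$. Hence $|\log F(z)|\le cQ(M)$ for $|z|\le12M$, and (b) follows from Cauchy's estimates.
\end{Proof}

The operators $E(A)$ and $b(A)$ are not local, and their symbols vary by far more than a power of $M$ on a dyadic interval. The following lemma shows that they can nevertheless be inverted locally.

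\begin{lemma}\label{locallemma}
Let $r>0$, and let $\chi\in C^\infty(\RR)$ be even and supported on $\{1/8\le|t|\le2\}$. For each $M$ in a sequence tending to $\infty$, let $E=E_M:[0,\infty)\to\RR$ be equal to $e^\psi$ on $I=[M/16,8M]$, with $\psi=\psi_M$ smooth. Suppose that for some numbers $\e_M\to0$,
$$
\sup_{t\ge0}(1+t)^{\alpha+1}|E(t)|\le e^{\e_MM},\qquad\max_I|\psi^{(k)}|\le c(k)\e_MM^{1-k},\quad k=0,1,\dots.
$$
Then for large $M$, every measure $\nu$, $x\in\XX$, and $R>0$,
$$
|\chi(A/M)\nu(x)|\le e^M\|E(A)\nu\|_{B(x,2r),\infty}+c(R)M^{-R}\|\nu\| .
$$
\end{lemma}
\begin{Proof}
Let $J=[M/8,2M]$, and
$$
m(t)=M^{-1/2}\int_J\exp\left(-\psi(a)-\psi'(a)(t-a)-\frac{(t-a)^2}M\right)da,\qquad t\in\RR .
$$
If $t\notin I$ and $a\in J$, then $|t-a|\ge M/16$. So $m(t)\le e^{-cM}$ for $t\notin I$. On $I$ we have $mE=M^{-1/2}\int_Je^{\Theta_a}da$, where
$$
\Theta_a(t)=\psi(t)-\psi(a)-\psi'(a)(t-a)-(t-a)^2/M .
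$$
By Taylor's formula, $\Theta_a(t)$ lies between $-3(t-a)^2/(2M)$ and $-(t-a)^2/(2M)$. Moreover, $|\Theta_a'(t)|\le c|t-a|/M$, and $|\Theta_a^{(k)}|\le c(k)M^{-k/2}$ for $k\ge2$. It follows that
\begin{equation}\label{symbol}
mE\ge c\ \text{ on }J,\qquad|(mE)^{(k)}|\le c(k)M^{-k/2}\ \text{ on }I,\quad k=0,1,\dots.
\end{equation}
Put $v=E(A)\nu$ and $z=m(A)v$. By \eqref{crude}, $\|v\|_\infty\le e^{o(M)}\|\nu\|$ and $\|z\|_\infty\le cM^{\alpha+1}\|\nu\|$.

Completing the square shows that the integrand defining $m$ is a translate of $e^{-t^2/M}$ multiplied by a factor $e^{o(M)}$. Hence $\hat m(s)=\int m(t)e^{-ist}dt$ satisfies $|\hat m(s)|\le e^{o(M)-Ms^2/4}$. The function
$$
m_0(t)=\frac1\pi\int_{-r}^r\hat m(s)\cos(st)\,ds
$$
is therefore bounded by $e^{o(M)}$, and differs from $m(t)+m(-t)$ by at most $e^{-cM}$. So $|m-m_0|\le e^{-cM}$ on $[0,\infty)$. The finite speed of propagation for $m_0(A)$ now gives
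\begin{equation}\label{zlocal}
\|z\|_{B(x,r),2}\le e^{o(M)}\|v\|_{B(x,2r),2}+e^{-cM}\|\nu\| .
\end{equation}

Finally, let $w(t)=\chi(t/M)/(mE)(t)$ for $t\in J$, let $w(t)=0$ for other $t\ge0$, and extend $w$ evenly. Then $\chi(A/M)\nu=w(A)z$, and $|w^{(k)}|\le c(k)M^{-k/2}$ by \eqref{symbol}. The kernel of $w(A)$ is bounded everywhere by $cM^{\alpha+1}$. By \eqref{loc} with $L=2M$ and $H(t)=w(2Mt)$, it is bounded by $c(k)M^{\alpha-k/2}$ when $\rho(x,y)\ge r$. Thus,
$$
|\chi(A/M)\nu(x)|\le cM^{\alpha+1}\|z\|_{B(x,r),2}+c(k)M^{2\alpha+1-k/2}\|\nu\| .
$$
We insert \eqref{zlocal} and take $k$ large.
\end{Proof}

\subsection{Diffusion polynomials}\label{polys}
On any Riemannian manifold, a smooth function $\varphi$ and a number $t>0$ give the decomposition $e^{t\varphi}\Delta e^{-t\varphi}=\Sy+\An$, where
$$
\Sy=\Delta+t^2|\nabla\varphi|^2,\qquad\An=-t(2\nabla\varphi\cdot\nabla+\Delta\varphi).
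$$
The operator $\Sy$ is symmetric and $\An$ is antisymmetric. Let $\varphi''$ denote the Hessian. For smooth, compactly supported $v$, integration by parts gives the standard identity
\begin{equation}\label{comm}
2\ip{\Sy v}{\An v}=\int\left\{4t\varphi''(\nabla v,\nabla v)+4t^3\varphi''(\nabla\varphi,\nabla\varphi)v^2-t(\Delta^2\varphi)v^2\right\}.
\end{equation}
We use it first to prove a Bernstein inequality with an exponential weight. The method is that of weighted logarithmic convexity (cf.\ \cite{ekpv}).

\begin{lemma}\label{bernlemma}
Let $\varphi\in C^\infty(\XX)$, $t\ge1$, and $w=e^{t\varphi}$. For $P\in\Pi_t$ and $k=1,2,\dots$,
$$
\|w\nabla P\|_2\le c(\varphi)\,t\|wP\|_2,\qquad\|w\Delta^kP\|_2\le c(\varphi,k)\,t^{2k}\|wP\|_2 .
$$
\end{lemma}
\begin{Proof}
Let $P\ne0$ and $v(s)=we^{sA^2}P$, so that $v'=-(\Sy+\An)v$. Put $n(s)=-\ip{\Sy v}v/\|v\|_2^2$. Then $n=(\log\|v\|_2)'$, and by the Schwarz inequality,
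$$
n'=\frac{2\|\Sy v\|_2^2+2\ip{\Sy v}{\An v}}{\|v\|_2^2}-2n^2\ge\frac{2\ip{\Sy v}{\An v}}{\|v\|_2^2}.
$$
The function $n_1=n+(1+\|\nabla\varphi\|_\infty^2)t^2$ satisfies $n_1\ge t^2+\|\nabla v\|_2^2/\|v\|_2^2$. So \eqref{comm} yields $n_1'\ge-ctn_1$, and hence $n_1(s)\ge cn_1(0)$ for $0\le s\le1/t$. On the other hand, $\|e^{A^2/t}P\|_2\le e^t\|P\|_2$, so that
$$
\int_0^{1/t}n(s)\,ds=\log\frac{\|v(1/t)\|_2}{\|v(0)\|_2}\le t(1+\max\varphi-\min\varphi).
$$
Therefore $n_1(0)\le ct^2$. This gives $\|\nabla(wP)\|_2\le ct\|wP\|_2$, and the first inequality follows. Applying it to $P$ and to $\Delta P\in\Pi_t$, we get
$$
\|w\Delta P\|_2^2=-\int\nabla P\cdot\nabla(w^2\Delta P)\,d\mu\le ct^2\|wP\|_2\|w\Delta P\|_2 .
$$
The second inequality follows by iteration.
\end{Proof}

\begin{lemma}\label{mzlemma}
Let $B\subset\Omega$ be a closed ball and $K\ge1$. There are constants $c,c_1$, depending on $B$ and $K$, such that for every $q$--net $\C$, $1\le t\le c_1/q$, and $P\in\Pi_t$,
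$$
\|P\|_{B,\infty}\le ct^{\alpha/2}\Bigl\{\max_\C|P|+e^{-Kt}\|P\|_\infty\Bigr\}.
$$
\end{lemma}
\begin{Proof}
Choose a smooth $\varphi\le0$ with $\varphi=0$ on $B$ and $\varphi=-K$ outside $\Omega$. Let $w=e^{t\varphi}$, and
$$
P^*(x)=\max_{B(x,1/t)}(|P|+t^{-1}|\nabla P|).
$$
Interior elliptic estimates and the Sobolev embedding, rescaled to balls of radius $1/t$, give
$$
P^*(x)^2\le ct^\alpha\sum_{k=0}^\alpha t^{-4k}\int_{B(x,2/t)}|\Delta^kP|^2d\mu .
$$
The weight $w$ varies by a bounded factor on $B(x,2/t)$. So Lemma~\ref{bernlemma} and Fubini's theorem imply
$$
\|wP^*\|_\infty\le ct^{\alpha/2}\|wP\|_2,\qquad\|wP^*\|_2\le c\|wP\|_2 .
$$
If $2qt\le1$, then $|P(x)|\le\max_\C|P|+2qtP^*(x)$ for $x\in\Omega$. Hence,
$$
\|wP\|_2\le\max_\C|P|+cqt\|wP\|_2+e^{-Kt}\|P\|_\infty .
$$
For small $qt$, the middle term can be absorbed in the left hand side. It remains to note that $\|P\|_{B,\infty}\le\|wP^*\|_\infty$.
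\end{Proof}

Let $\C$ be a $q$--net, $\lambda\in\A(\C)$, and $u=b(A)\lambda$. We apply the lemma with $K=1$ to $P=S_tu$. Here $\|P\|_\infty\le c$ by \eqref{crude}, and $\max_\C|P|\le e^{-0.9Q(t)}$ by \eqref{tail}. Thus, for small $q$,
\begin{equation}\label{start}
\|u\|_{B,\infty}\le ct^{\alpha/2}\bigl(e^{-0.9Q(t)}+e^{-t}\bigr),\qquad t=c_1(B)/q .
\end{equation}

\subsection{Harmonic extensions}\label{harmonic}
We quote two stability results. Let $U$ solve $\operatorname{div}({\bf a}\nabla U)=0$ in a bounded Euclidean domain $D$, where ${\bf a}$ is symmetric, uniformly elliptic, and Lipschitz, and let $\|U\|_{L^2(D)}\le1$. First, if the Cauchy data of $U$ on an open flat portion of $\partial D$ have norm at most $\e\le1$ in $H^{1/2}\times H^{-1/2}$, then $\|U\|_{L^2(B)}\le c\e^\beta$ for a fixed ball $B$ compactly contained in $D$ \cite[Theorem~1.7]{arrv}. Second, $\|U\|_{L^2(B_2)}\le c\|U\|_{L^2(B_1)}^\beta$ for concentric balls $B_1\subset B_2$ compactly contained in $D$ \cite[Theorem~1.10]{arrv}. The constants $c$ and $\beta\in(0,1)$ depend only on the geometry and on the ellipticity and Lipschitz constants.

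Iterating the second result along a long cylinder gives an exponent which decays exponentially with the length, at an unspecified rate. The point of the next lemma is that any rate larger than $\pi/2$ will do.

\begin{lemma}\label{slablemma}
For every $k>\pi/2$ there exist $R\ge1$, $d_0>0$, and $c>0$ with the following property. Let $0<d\le d_0$. Let $U(x,y)$ be harmonic on $\XX\times(-d,d)$ and even in $y$, with $|U|\le1$. Then for all $x_0\in\XX$,
$$
\|U(\circ,0)\|_{B(x_0,(R+2)d),\infty}\le c\,\|U(\circ,0)\|_{B(x_0,d),\infty}^{2\exp(-kR)} .
$$
\end{lemma}
\begin{Proof}
Fix $a$ and $k_1$ with $\pi/2<a<k_1<k$ and $a<2\pi/3$. We use normal coordinates at $x_0$, and dilate all the variables by $1/d$. Then $U$ is harmonic for $|y|<1$ in a product metric. As $d\to0$, this metric converges with all its derivatives to the Euclidean metric, uniformly on compact sets and uniformly in $x_0$. Let $\e\in(0,1]$ be any upper bound for $|U(x,0)|$ on $|x|\le1$.

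We have $\partial_yU(x,0)=0$. By interior estimates and interpolation, the $H^{1/2}$ norm of $U(\circ,0)$ on $|x|<1$ is at most $c\e^{1/2}$. We apply the first quoted result in $\{|x|<3,\ 0<y<1\}$, the second along a chain of balls in $\{|x|<3,\ |y|<1\}$, and then interior estimates. For small $d$, this gives
\begin{equation}\label{cauchy}
|U|+|\nabla U|\le c\e^\beta\quad\text{on }Z=\{|x|\le2,\ |y|\le\pi/(2a)\},
\end{equation}
where $\beta\in(0,1)$ depends only on $a$ and $\alpha$. Since $k_1<k$, we can now fix $R\ge1$ so large that
$$
\eta:=\tfrac16e^{-k_1(R+3)}\quad\text{satisfies}\quad\beta\eta\ge2e^{-kR}.
$$

Next we prove a Carleman estimate, by the classical method (cf.\ \cite[Chapter~VIII]{hormander}), for the weight
$$
\varphi(x,y)=e^{-k_1|x|}\cos(ay)
$$
on the compact set $D=\{|x|\ge1,\ |y|\le\pi/(2a),\ \varphi\ge\eta\}$. We first compute in the Euclidean metric. With ${\bf n}=\nabla\varphi/|\nabla\varphi|$,
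$$
\varphi''({\bf n},{\bf n})=\varphi\,\frac{k_1^4\cos^2(ay)+a^2(2k_1^2-a^2)\sin^2(ay)}{k_1^2\cos^2(ay)+a^2\sin^2(ay)}\ge k_1^2\varphi .
$$
The plane spanned by the radial and vertical directions contains ${\bf n}$ and is invariant under $\varphi''$. The trace of $\varphi''$ on this plane is $(k_1^2-a^2)\varphi$. On its orthogonal complement, $\varphi''$ is $-k_1\varphi/|x|$ times the identity. So for every unit vector $\xi\perp{\bf n}$,
$$
\varphi''(\xi,\xi)+\varphi''({\bf n},{\bf n})\ge2c_0\varphi,\qquad 2c_0:=\min(k_1^2-a^2,\ k_1^2-k_1)>0 .
$$
Fix the smooth function $m=\varphi''({\bf n},{\bf n})-c_0\varphi$. The form $\varphi''(\xi,\xi)+m|\xi|^2$ is positive definite on ${\bf n}^\perp$. By compactness, there is $t_0$ such that on $D$, for all $\xi$ and all $t\ge t_0$,
\begin{equation}\label{convex}
\varphi''(\xi,\xi)+m|\xi|^2+\frac t2(\nabla\varphi\cdot\xi)^2\ge c|\xi|^2,\qquad\varphi''(\nabla\varphi,\nabla\varphi)-m|\nabla\varphi|^2\ge c .
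\end{equation}
For small $d$, these inequalities persist in the dilated metric for $t=t_0$, and therefore for all $t\ge t_0$. We work in that metric from now on.

Let $v$ be smooth and supported on $D$, and $t\ge\max(1,t_0)$. From $\|\Sy v+2tmv\|_2^2\ge0$ and an integration by parts,
$$
\|\Sy v\|_2^2\ge4t\int m\left(|\nabla v|^2-t^2|\nabla\varphi|^2v^2\right)-ct^2\|v\|_2^2 .
$$
Also, $\|\An v\|_2^2\ge2t^2\|\nabla\varphi\cdot\nabla v\|_2^2-ct^2\|v\|_2^2$. Adding these two estimates to \eqref{comm} and using \eqref{convex}, we obtain, for a constant $t_1$,
\begin{equation}\label{carleman}
\|(\Sy+\An)v\|_2^2\ge(ct^3-c_1t^2)\|v\|_2^2\ge\|v\|_2^2,\qquad t\ge t_1 .
\end{equation}

Take $v=e^{t\varphi}\zeta U$, where $\zeta$ is smooth, supported on $D$, and equal to $1$ on the part of $D$ where $|x|\ge2$ and $\varphi\ge2\eta$. The function
$$
(\Sy+\An)v=e^{t\varphi}(2\nabla\zeta\cdot\nabla U+U\Delta\zeta)
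$$
vanishes outside $Z\cup\{\varphi\le2\eta\}$. On $D$ we have $\varphi\le1$ and $|\nabla U|\le c$. On the set $Z_1=\{2\le|x|\le R+3,\ |y|\le1/2\}$ we have $\varphi\ge3\eta$ and $\zeta=1$. So \eqref{cauchy} and \eqref{carleman} give
$$
e^{3\eta t}\|U\|_{L^2(Z_1)}\le c\left(e^t\e^\beta+e^{2\eta t}\right).
$$
With $t=t_1+\beta\log(1/\e)$, we get $\|U\|_{L^2(Z_1)}\le c\e^{\beta\eta}$. Together with \eqref{cauchy} and interior estimates, this shows that $|U(x,0)|\le c\e^{\beta\eta}$ for $|x|\le R+2$. Since $\beta\eta\ge2e^{-kR}$, the proof is complete.
\end{Proof}

Fix, say, $k=2$, and a ball $B=B(x_0,d)$ with $d\le d_0$. Finitely many applications of the lemma give $\beta\in(0,1)$, depending on $d$, such that
\begin{equation}\label{global}
\|U(\circ,0)\|_\infty\le c\,\|U(\circ,0)\|_{B,\infty}^\beta\,(\sup|U|)^{1-\beta}
\end{equation}
for all bounded harmonic functions $U$ on $\XX\times(-d,d)$ which are even in $y$. This suffices for fast masks. For borderline masks, the width of the cylinder has to change along the way.

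\begin{prop}\label{propagation}
Let $b$ be borderline, $r>0$, and let $Y$ be a compact subset of $\{x:\rho(x,\Omega)<r\}$. For small $q$, every $q$--net $\C$, and every $\lambda\in\A(\C)$,
$$
\|b(A)\lambda\|_{Y,\infty}\le e^{-2L_r}.
$$
\end{prop}
\begin{Proof}
By compactness, we may assume that $Y=B(x_0,r_1)$ with $x_0\in\Omega$ and $r_1<r$. Choose $r_2\in(r_1,r)$, and $k>\pi/2$ with $\pi r_2/(2k)>r_1$. Let $R$ be given by Lemma~\ref{slablemma}. Put $u=b(A)\lambda$, and call a pair $(x,t)$ \emph{good} if
$$
\|u\|_{B(x,\tau(t)),\infty}\le e^{-Q(t)/2}.
$$
We claim that if $t$ is large, $(x,t)$ is good, $\rho(x,x')\le R\tau(t)$, and $t'=e^{-kR}t$, then $(x',t')$ is good.

Indeed, the function $U(\circ,y)=\cosh(yA)S_tu$ is harmonic and even in $y$. Since $\tau$ is eventually nonincreasing, $\cosh(y\ell)b(\ell)\le c$ for $0\le\ell\le t$ and $|y|\le\tau(t)$. So $|U|\le ct^{\alpha+1}$ for $|y|\le\tau(t)$, by \eqref{crude}. By \eqref{tail}, $|U(\circ,0)|\le2e^{-Q(t)/2}$ on $B(x,\tau(t))$. Lemma~\ref{slablemma} with $d=\tau(t)$, and \eqref{tail} again, yield
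$$
\|u\|_{B(x,(R+2)\tau(t)),\infty}\le ct^{\alpha+1}\exp\bigl(-e^{-kR}Q(t)\bigr)+e^{-0.9Q(t)} .
$$
Since $Q(t')=(1+o(1))e^{-kR}Q(t)$, the right hand side is at most $e^{-Q(t')/2}$ for large $t$. Also $\tau(t')\le2\tau(t)$, so that $B(x',\tau(t'))\subseteq B(x,(R+2)\tau(t))$. This proves the claim.

By \eqref{start}, the pair $(x_0,t_0)$ is good for $t_0=c/q$ and small $q$. Let $t_j=e^{-jkR}t_0$, and let $n$ be the largest index with $t_n\ge L_{r_2}$. As $\tau$ is nonincreasing,
$$
R\sum_{j=0}^{n-1}\tau(t_j)\ge\frac1k\int_{t_{n-1}}^{t_0}\tau(t)\frac{dt}t=\frac{\pi r_2}{2k}+o(1)>r_1 .
$$
In the equality we used that $\tau\to0$, and that $qt_0$ and $t_{n-1}/L_{r_2}$ lie between positive constants. So any $x\in Y$ can be reached from $x_0$ along a geodesic in $n$ steps, of lengths at most $R\tau(t_0),\dots,R\tau(t_{n-1})$. By the claim, $(x,t_n)$ is good. Hence $|u(x)|\le\exp(-Q(L_{r_2})/2)$, which is at most $e^{-2L_r}$ for small $q$, by \eqref{scales}.
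\end{Proof}

\section{Proofs of the main results}\label{proofs}
We take up Theorem~\ref{spectheo} first, since it is needed for Theorem~\ref{fasttheo}.

\medskip\noindent
\textsc{Proof of Theorem~\ref{spectheo}.}
Fix a ball $B=B(x_0,d)\subset\Omega$ for which \eqref{global} holds. For $P\in\Pi_L$, the function $U(\circ,y)=\cosh(yA)P$ is bounded by $cL^{\alpha+1}e^{dL}\|P\|_\infty$ for $|y|<d$. So \eqref{global} gives the usual spectral inequality
$$
\|P\|_\infty\le e^{c_2L}\|P\|_{B,\infty}.
$$
Lemma~\ref{mzlemma} with $K=c_2+1$ now shows that for $1\le L\le c_3/q$,
$$
\|P\|_\infty\le cL^{\alpha/2}\Bigl\{e^{c_2L}\max_\C|P|+e^{-L}\|P\|_\infty\Bigr\}.
$$
If $L$ exceeds a constant, the last term can be absorbed in the left hand side. The remaining values of $L$ are covered because the spaces $\Pi_L$ are nested.
\qed

\noindent
\textsc{Proof of Theorem~\ref{fasttheo}.}
In computing $\dist(p;f,\V_q)$ we may restrict ourselves to eignets $\Psi$ with $\|\Psi\|_p\le2\|f\|_p$. For these, Lemma~\ref{coefflemma} gives
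$$
\dist(p;f,\Pi_N)\le\|f-\Psi\|_p+2e^{-0.8Q(N)}\|f\|_p,\qquad N=c_*/q .
$$
Since $Q(N)\ge cN$, this proves \eqref{fastconverse}.

To prove \eqref{fastdirect}, let $\lambda\in\A(\C)$ and $u=b(A)\lambda$. Suppose first that $\tau(t)\to\infty$. We apply Theorem~\ref{spectheo} to $S_tu$ with $t=c/q$. Together with \eqref{tail}, it gives
$$
\|u\|_\infty\le(e^{c_1t}+1)e^{-0.9Q(t)}\le e^{-0.8Q(t)} .
$$
As $Q(t/2)\le Q(t)/2$, the estimate \eqref{duality} with $L=t/2$ implies \eqref{fastdirect}.

Otherwise, $\tau(t)$ increases to a limit $\tau_\infty\in(0,\infty)$. Choose $B=B(x_0,d)\subset\Omega$ with $d\le\min(d_0,\tau_\infty/2)$. By \eqref{crude}, the series $U(\circ,y)=\cosh(yA)u$ converges uniformly for $|y|<d$ to a harmonic function bounded by $c$. By \eqref{start}, $\|u\|_{B,\infty}\le e^{-c/q}$. So \eqref{global} gives $\|u\|_\infty\le e^{-c_3/q}$ for small $q$. Now \eqref{fastdirect} follows from \eqref{duality} with $L=c_3/(2\tau_\infty q)$.
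\qed

\noindent
\textsc{Proof of Theorem~\ref{bordertheo}.}
If $r>\delta(\Omega)$, then Proposition~\ref{propagation} applies with $Y=\XX$. Since $Q(L_r)=o(L_r)$, part (a) follows from \eqref{duality}.

For part (b), choose $r_1\in(r,\delta(\Omega))$ and a point $x^*$ with $\rho(x^*,\Omega)=\delta(\Omega)$. We use Proposition~\ref{filterprop} with $r_1$ and $\delta(\Omega)$ in place of $r$ and $r'$, so that $M=L_{r_1}$. Let
$$
T=\sum_{\ell_j\le KM}E(\ell_j)\phi_j(x^*)\phi_j .
$$
Then $\|T\|_{p'}\ge\int T\,d\mu=E(0)\ge1$, where $1/p+1/p'=1$. We have $\ip\Psi T=S_{KM}E(A)\Psi(x^*)$. So parts (a) and (c) of that proposition, with \eqref{crude}, show that
$$
|\ip\Psi T|\le\e(q)\|\Psi\|_1,\qquad\Psi\in\V_q,
$$
where $\e(q)\to0$ as $q\to0$.

Choose $f\in X^p$ with $\|f\|_p=1$ and $\ip fT\ge\|T\|_{p'}/2$, and put $P=\sigma_{2KM}(f)$. By \eqref{scales}, $P\in\Pi_{L_r}$ for small $q$. Moreover, $\ip PT=\ip fT$, and $1/2\le\|P\|_p\le c$. If some $\Psi\in\V_q$ satisfied $\|P-\Psi\|_p\le1/4$, then we would have $\|\Psi\|_1\le c$ and
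$$
\tfrac12\|T\|_{p'}\le\ip PT\le\tfrac14\|T\|_{p'}+c\,\e(q).
$$
This is impossible for small $q$. Hence $P/\|P\|_p$ has the required property.
\qed

\noindent
\textsc{Proof of Theorem~\ref{indtheo}.}
In this proof the constants may depend on $f$. Let $\theta(r)=\exp(-\pi r/(2\kappa))$. The equation \eqref{law} reads
$$
(2\kappa/\pi+o(1))\bigl(\log\log(1/q)-\log\log L_r\bigr)=r,
$$
and therefore
\begin{equation}\label{power}
L_r(q)=q^{-\theta(r)+o(1)} .
\end{equation}
We have $f_n=g(A/2^n)f$, where $g(t)=h(t)-h(2t)$ is supported on $\{1/4\le|t|\le1\}$.

(a) By the definition of $\gamma^*(f)$ and compactness, $\XX$ is covered by finitely many balls $B_i=B(x_i,\e_i)$ for which there exist $s_i,r_i>0$ with
$$
\|f_n\|_{B_i,p}\le c2^{-ns_i},\qquad\rho(x_i,\Omega)+3\e_i<r_i,\qquad s_i\theta(r_i)>\gamma .
$$
Let $\C$ be a $q$--net. By the Hahn--Banach theorem, $\dist(p;f,\G(\C))=\int f\,d\lambda$, where $\lambda$ annihilates $\G(\C)$ and has norm at most $1$ as a functional on $X^p$. In particular, $\lambda\in\A(\C)$. Let $\chi$ be as in Lemma~\ref{locallemma}, with $\chi=1$ on the support of $g$, and put $\lambda_n=\chi(A/2^n)\lambda$. Then $\|\lambda_n\|_{p'}\le c$ and $\int f_n\,d\lambda=\ip{f_n}{\lambda_n}$.

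Let $L^*=L_{\delta(\Omega)+1}$, and let $n_0$ be the integer with $2^{n_0}\le L^*<2^{n_0+1}$. Since $f=\sigma_{2^{n_0}}(f)+\sum_{n>n_0}f_n$ in $X^p$,
\begin{equation}\label{split}
\int f\,d\lambda\le\left|\int\sigma_{2^{n_0}}(f)\,d\lambda\right|+c\sum_i\sum_{n>n_0}2^{-ns_i}\|\lambda_n\|_{B_i,p'} .
\end{equation}
By \eqref{pairing} and Proposition~\ref{propagation} with $Y=\XX$, the first term is at most $ce^{-L^*}$.

Lemma~\ref{locallemma} applies to $E=b$, with $\e_M=\tau(M)$. We combine it with Proposition~\ref{propagation} for $Y=B(x_i,3\e_i)$. If $L^*<2^n\le L_{r_i}$, we obtain for every $R>0$,
$$
\|\lambda_n\|_{B_i,\infty}\le e^{2^n}e^{-2L_{r_i}}+c(R)2^{-nR}\le c(R)2^{-nR} .
$$
For the other $n>n_0$ we use $\|\lambda_n\|_{p'}\le c$. Thus \eqref{split} gives
$$
\dist(p;f,\G(\C))\le c(R)(L^*)^{-R}+c\sum_iL_{r_i}^{-s_i} .
$$
By \eqref{power}, this is $O(q^\gamma)$ if $R$ is large enough.

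(b) We must show that $s_p(f,x)\,\theta(\rho(x,\Omega))\ge\gamma$ for every $x\in\XX$. For each small $q$, choose $\Psi_q\in\V_q$ with $\|f-\Psi_q\|_p\le cq^\gamma$. Then $\|\Psi_q\|_1\le c$, and for every ball $B$ and every $n\ge1$,
\begin{equation}\label{block}
\|f_n\|_{B,p}\le cq^\gamma+\|g(A/2^n)\Psi_q\|_{B,\infty} .
\end{equation}

Suppose that $\rho(x,\Omega)=0$. Given a large $n$, choose $q$ so that $N=c_*/q=2^{n-2}$. Then $g(A/2^n)S_N\Psi_q=0$. By Lemma~\ref{coefflemma}, the last term in \eqref{block} is at most $ce^{-0.8Q(N)}$. Hence $s_p(f,x)\ge\gamma$.

Now suppose that $\rho(x,\Omega)>0$. Let $0<r<r'<\rho(x,\Omega)$, $\e=(\rho(x,\Omega)-r')/3$, and $B=B(x,\e)$. Given a large $n$, choose $q$ so that $M:=L_r(q)=2^n$. This is possible because $\int^\infty Q(t)t^{-2}dt$ diverges, and $q\to0$ as $n\to\infty$. Let $E$ be the function in Proposition~\ref{filterprop}. By parts (a) and (b) of that proposition and the assumption on the derivatives of $Q$, it satisfies the hypotheses of Lemma~\ref{locallemma} with $\e_M=c\tau(M)$. By part (c), $|E(A)\Psi_q|\le ce^{-2M}$ on $B(x,3\e)$. So Lemma~\ref{locallemma} with $\chi=g$ shows that the last term in \eqref{block} is at most $c(R)2^{-nR}$, for every $R>0$.

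By \eqref{power}, $q^\gamma=2^{-n(\gamma/\theta(r)+o(1))}$. Consequently, $s_p(f,x)\ge\gamma/\theta(r)$. Letting $r\uparrow\rho(x,\Omega)$ completes the proof.
\qed

\end{document}
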